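# Depth Makes the Benign Region of Over-parameterized ReLU Networks Nearly Independent of the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for over-parameterized ReLU networks rest on a gradient lower bound that holds in a ball around the Gaussian initialization. For worst-case data, the known radii of this ball decay polynomially in the sample size $n$. We ask whether this decay is necessary, assuming only that examples with different labels are $\phi$-separated. With one hidden layer it is: a gradient bound of the optimal order can fail beyond radius $n^{-1/2+o(1)}$. With two or more hidden layers it is not. At fixed depth, a bound of the optimal order in $n$ holds, up to logarithmic factors, throughout a spectral-norm ball of radius $\Omega(\phi^{3/2}/\log^{3/4}n)$, and spurious local minima can occur at distance $O(\phi^{3/2})$. The key idea is that the forward and backward signals of a hidden layer can be decoded linearly into the same vectors. This yields a separating direction whose spectral norm is only logarithmic in $n$. As a consequence, width $\tilde O(n)$ suffices for small-step gradient descent and stochastic gradient descent on the exponential loss to reach zero training error.

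## 1 Introduction

Gradient methods train wide neural networks to zero error although the training loss is not convex. Zou, Cao, Zhou and Gu (2018) explained this for ReLU networks with $L$ hidden layers. Their argument has two parts. First, the gradient cannot be small while every weight matrix is within spectral distance $\tau$ of its initial value. Second, a sufficiently wide network finishes training before it leaves this region. They assume only that inputs with different labels are at distance at least $\phi$, so inputs of one class may be arbitrarily close.

Their gradient bound, Theorem 5.3(vii), requires $\tau\lesssim\phi^{3/2}n^{-3}$ at fixed depth. The radii of Allen-Zhu et al. (2019) and Zou and Gu (2019) also decay polynomially in $n$, and there is a natural reason for this. A signed average of $n$ gradients can be $\sqrt n$ times shorter than its terms, so a small change in every term might cancel it. We ask whether that cancellation can really happen:

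*Does the region in which the gradient lower bound holds have to shrink as the training set grows?*

The answer depends on the depth. Our contributions are the following.

- For $L\ge2$, we find one direction in weight space that increases all $n$ margins, at every point within spectral distance $cL^{-7/2}\phi^{3/2}(\log n)^{-3/4}$ of the initialization. The resulting gradient bound has the optimal dependence on $n$, up to a logarithm. It holds at width nearly linear in $n$.
- We construct spurious local minima at distance $O(\phi^{3/2})$. So at every fixed depth $L\ge2$, the worst-case radius is $\tilde\Theta(\phi^{3/2})$.
- For $L=1$, we give data with $\phi\asymp1/\sqrt{\log n}$ on which such a gradient bound fails beyond radius $n^{-1/2+\epsilon}$, at every width.
- For $L\ge 2$, we show that width $\tilde O(nL^7\phi^{-7})$ suffices for gradient descent (GD) and stochastic gradient descent (SGD) on the exponential loss to reach zero training error. On the logistic loss, an extra factor $\epsilon^{-2}$ gives training error $2\epsilon$. The step size must be sufficiently small. It can be taken inverse polynomial if gradients are evaluated at slightly perturbed weights.

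Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 proves them, and Section 6 lists what remains open. The appendices prove the two statements about the initialization used in Section 5.

## 2 Related Work

**Deep ReLU networks on separated data.** At fixed depth and separation, Zou et al. (2018) need width between $\tilde O(n^{24})$ and $\tilde O(n^{26})$, depending on the loss, before any dependence on the accuracy. Under the same data assumption, Chen et al. (2021) obtain $\tilde O(n^{12}L^{22}\phi^{-4})$ for the logistic loss. For regression on pairwise separated data, Zou and Gu (2019) obtain $\tilde O(n^8L^{12}\phi^{-4})$.

**Margins of tangent features.** Ji and Telgarsky (2020), Chen et al. (2021) and Li et al. (2025) need width of order $\gamma^{-8}$ in a tangent margin $\gamma$. Random labels force $\gamma\lesssim n^{-1/2}$, so these bounds cannot give less than $n^4$ in the worst case. Munteanu et al. (2022) and Telgarsky (2022) give widths quadratic in an inverse margin, for one hidden layer and other initializations.

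**Linear and sublinear widths.** Nguyen and Mondelli (2020) and Nguyen (2021) reach linear width with specially scaled initializations and a feature matrix of full rank. Bombari et al. (2022) treat smooth activations and random data. These works bound a least eigenvalue, which can be zero under our assumption.

**Techniques.** High entrywise powers of a Gram matrix were used to separate data by Oymak and Soltanolkotabi (2020) and Nguyen and Mondelli (2020). Regularized spectral approximation of random features appears in Avron et al. (2017). The coefficient decay of composed ReLU kernels was studied by Chen and Xu (2021). Spurious minima at which all inputs share an activation pattern appear in Yun et al. (2019); our concern is their distance from the initialization. The new step here is to decode both factors of a layer's gradient into a common target, and to measure the resulting separator in spectral norm.

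## 3 Problem Setup and Preliminaries

### 3.1 Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the positive semidefinite order. The matrix $g[A]$ results from applying a scalar function $g$ to each entry of $A$. The letters $c,C$ denote positive absolute constants that may change from line to line. A tilde over $O$ or $\Theta$ hides logarithmic factors.

### 3.2 Problem Setup

The training set consists of $n\ge2$ pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$. All $L$ hidden layers have the same even width $m$. With $\sigma(z)=\max\{z,0\}$, the network is
$$x_{0,i}=x_i,\qquad h_{l,i}=W_l^\top x_{l-1,i},\qquad x_{l,i}=\sigma(h_{l,i}),\qquad f_W(x_i)=v^\top x_{L,i}.$$
The vector $v\in\{\pm1\}^m$ is fixed and its entries sum to zero.

**Assumption 3.1.** All inputs have unit norm. There is $\phi\in(0,1/L]$ such that $\|x_i-x_j\|_2\ge\phi$ and $\|x_i+x_j\|_2\ge\phi$ whenever $y_i\ne y_j$.

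This follows from the assumptions of Zou et al. (2018). There the last input coordinate is a constant $\mu$, which gives $\|x_i+x_j\|_2\ge2\mu$, and $\phi\lesssim\min\{\mu,1/L\}$.

For a decreasing loss $\ell$, set
$$L_S(W)=\frac1n\sum_i\ell(y_if_W(x_i)),\qquad \mathcal E(W)=\frac1n\sum_i|\ell'(y_if_W(x_i))|.$$
We train with the exponential loss $e^{-z}$ or the logistic loss $\log(1+e^{-z})$. Both satisfy $|\ell''|\le|\ell'|\le\ell$, and for both the training error is at most $2\mathcal E$. For the exponential loss, $\mathcal E=L_S$.

### 3.3 Optimization Algorithms

**Gaussian initialization.** The entries of $W^{(0)}$ are independent $N(0,2/m)$ variables.

**GD and SGD.** All layers are updated by $W^{(t+1)}=W^{(t)}-\eta G^{(t)}$, where
$$G^{(t)}=\frac1B\sum_{i\in\mathcal B_t}\nabla_W\,\ell(y_if_W(x_i))\Big|_{W=W^{(t)}+\omega\Xi_t}.\tag{3.1}$$
The batches $\mathcal B_t$ are uniform subsets of $[n]$ of size $B$. The $\Xi_t$ are uniform in the unit Frobenius ball, and all these draws are independent. Gradients are computed by backpropagation with $\sigma'(0)=0$. The choice $\omega=0$ is ordinary SGD, or GD when $B=n$. The choice $\omega>0$ is randomized smoothing (Duchi et al., 2012).

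### 3.4 Preliminaries

**Perturbation region and tangent margin.** Define
$$\mathcal R(\tau)=\Big\{W:\max_l\|W_l-W_l^{(0)}\|_2\le\tau\Big\},\qquad \Gamma(W)=\frac1{\sqrt m}\min_{a\ge0,\ \sum_ia_i=1}\Big\|\sum_ia_iy_i\nabla_Wf_W(x_i)\Big\|_F.$$
Then $\|\nabla L_S(W)\|_F\ge\sqrt m\,\Gamma(W)\mathcal E(W)$. The gradient bound of Zou et al. (2018) corresponds to $\Gamma\gtrsim\sqrt{\phi/n^3}$.

**Gradient in the last hidden layer.** With $s_i=\mathbb 1\{h_{L,i}>0\}\in\{0,1\}^m$,
$$\nabla_{W_L}f_W(x_i)=x_{L-1,i}\,s_i^\top\mathrm{Diag}(v).\tag{3.2}$$

**Gaussian kernels** (Cho and Saul, 2009). Let $z,z'$ be unit vectors with inner product $t$, and let $w\sim N(0,I)$. Then
$$2\,\mathbb E\,\sigma(w^\top z)\sigma(w^\top z')=\kappa(t):=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi},$$
$$\mathbb P(w^\top z>0,\ w^\top z'>0)=\frac14+\frac{\arcsin t}{2\pi}.$$

## 4 Main Theory

### 4.1 The Size of the Perturbation Region

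**Theorem 4.1.** Let $L\ge2$ and $\delta\in(0,1/2)$. Suppose that Assumption 3.1 holds and that
$$m\ge Cn\phi^{-7}\log^6\frac n{\phi\delta}.\tag{4.1}$$
Define
$$\tau_*=\frac{c\,\phi^{3/2}}{L^{7/2}(\log n)^{3/4}},\qquad \gamma=\frac{c\,\phi^2}{\sqrt n\,\log n}.$$
With probability at least $1-\delta$, there is a matrix $U$ with $\|U\|_F=1$ such that
$$y_i\langle\nabla_{W_L}f_W(x_i),U\rangle\ge\gamma\sqrt m\qquad\text{for all }i\in[n]\text{ and all }W\in\mathcal R(\tau_*).$$
In particular, $\Gamma\ge\gamma$ throughout $\mathcal R(\tau_*)$.

**Remark 4.2.** Moving $W_L$ along $U$ strictly increases every margin. Hence a strictly decreasing loss has no local minimum in the interior of $\mathcal R(\tau_*)$.

The factor $n^{-1/2}$ is unavoidable at fixed depth, even at $W^{(0)}$. For pairwise separated inputs every labeling is admissible, and uniformly random labels give
$$\mathbb E\Big\|\frac1n\sum_iy_i\nabla f(x_i)\Big\|_F^2=\frac1{n^2}\sum_i\|\nabla f(x_i)\|_F^2.$$

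The next theorem shows that the power of $\phi$ in the radius is optimal.

**Theorem 4.3.** Fix $L\ge1$ and $\phi\le c/L$. There are four examples in $\mathbb R^4$, with last coordinate $1/2$ and satisfying Assumption 3.1, for which the following holds with probability tending to one as $m\to\infty$. Some $W\in\mathcal R(C\phi^{3/2})$ has output zero on all four examples and is a local minimum of $L_S$ for every convex loss.

The second hidden layer in Theorem 4.1 cannot be dropped.

**Theorem 4.4.** Let $L=1$ and $\epsilon\in(0,1/2)$. For infinitely many $n$, there is a training set satisfying Assumption 3.1 with $\phi\ge c_\epsilon/\sqrt{\log n}$ that has the following property. For every width $m$ and every $\tau\in[n^{-1/2},1]$, with probability at least $0.99$,
$$\inf_{W\in\mathcal R(\tau)}\Gamma(W)\le\frac{n^{-1+\epsilon}}{\tau}.$$

**Remark 4.5.** On these data, one hidden layer cannot keep a margin of order $n^{-1/2}$ beyond radius $O(n^{-1/2+\epsilon})$. Two hidden layers keep a margin of order $n^{-1/2}/\log^2n$ up to a radius of order $(\log n)^{-3/2}$.

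### 4.2 Gradient Descent and Stochastic Gradient Descent

**Theorem 4.6.** Let $L\ge2$ and $\epsilon,\delta\in(0,1/2)$, and let Assumption 3.1 hold. Put $\Lambda=\log(n/(\phi\epsilon\delta))$. Let $\chi=1$ for the exponential loss and $\chi=\epsilon/\sqrt\Lambda$ for the logistic loss. Suppose that
$$m\ge CnL^7\phi^{-7}\Lambda^6\chi^{-2}.$$
Run (3.1) with any batch size, in either of two regimes:

- (a) $\omega=0$ and $\eta\le\eta_0$, where $\eta_0>0$ depends on the data and on the other parameters;
- (b) $0<\omega\le1/m$ and $\eta\le\omega\,(\epsilon\delta/(md))^C$.

Then, with probability at least $1-\delta$, some iterate with $t\le\lceil T/\eta\rceil$ satisfies $\mathcal E(W^{(t)})\le\epsilon$, where $T=O\big(n\Lambda^3/(\phi^4\chi\epsilon m)\big)$.

Taking $\epsilon=1/(3n)$ gives the following.

**Corollary 4.7.** In both regimes, GD and SGD reach zero training error at width $\tilde O(nL^7\phi^{-7})$ on the exponential loss, and at width $\tilde O(n^3L^7\phi^{-7})$ on the logistic loss.

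**Remark 4.8.** Regime (b) allows polynomially many iterations. We do not quantify $\eta_0$ in regime (a), whereas Zou et al. (2018) and Chen et al. (2021) give explicit step sizes at their larger widths. Our gain is in $n$: the exponent of $1/\phi$ is $7$, against $4$ in Chen et al. (2021).

## 5 Proof of the Main Theory

The proof of Theorem 4.1 has three steps.

1. We show that a perturbation of the weights changes the signals of each single example only slightly (Theorem 5.1).
2. We decode both factors in (3.2) into unit vectors $\psi_i$ whose two classes span orthogonal subspaces (Theorem 5.2).
3. We combine the two decoders into one matrix of small spectral norm. Its action on an example is affected only by the perturbation of that example, so errors do not add up over the training set.

The first step is essentially known from Zou et al. (2018) and Allen-Zhu et al. (2019). Appendix A proves the version we need.

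**Theorem 5.1.** Suppose that Assumption 3.1 and (4.1) hold, and fix $b\ge C\log(nL/\delta)/m$. With probability at least $1-\delta$, the following hold for all $l$ and $i$. Items (i)–(iii) concern $W^{(0)}$.

- (i) $\|x_{l,i}\|_2\in[1/2,2]$ and $|f(x_i)|\le C\sqrt{\log(n/\delta)}$. Also $\|W_l\|_2\le4$ for $l\ge2$.
- (ii) If $y_i\ne y_j$, then $|\langle x_{l,i},x_{l,j}\rangle|\le(1-\phi^2/4)\|x_{l,i}\|_2\|x_{l,j}\|_2$.
- (iii) At most $3bm$ entries of $h_{l,i}$ have absolute value at most $b/\sqrt m$.
- (iv) For all $W',W''\in\mathcal R(cL^{-5})$, the corresponding preactivations satisfy
$$\|h'_{l,i}-h''_{l,i}\|_2\le CL^{5/2}\max_r\|W'_r-W''_r\|_2.$$

The second step is proved in Appendix B.

**Theorem 5.2.** Under the hypotheses of Theorem 4.1, let $k=\lceil C_0\phi^{-2}\log n\rceil$ for a large absolute constant $C_0$. With probability at least $1-\delta$, there are unit vectors $\psi_1,\dots,\psi_n\in\mathbb R^n$ and matrices $T_{\rm f},T_{\rm b}\in\mathbb R^{n\times m}$ such that:

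- (i) $\langle\psi_i,\psi_j\rangle=0$ whenever $y_i\ne y_j$;
- (ii) $\|T_{\rm f}\|_2\le Ck^{3/4}$ and $\|T_{\rm b}\|_2\le Ck^{1/4}$;
- (iii) at initialization, for every $i$,
$$\Big\|\frac{T_{\rm f}\,x_{L-1,i}}{\|x_{L-2,i}\|_2}-\psi_i\Big\|_2\le\frac1{10},\qquad\Big\|\frac{T_{\rm b}\,s_i}{\sqrt m}-\psi_i\Big\|_2\le\frac1{10}.$$

When we intersect several such events, we first divide $\delta$ by a constant.

### 5.1 Proof of Theorem 4.1

Apply Theorem 5.1 with $b=c_1k^{-1/2}$, where $c_1$ is a small constant. Fix $W\in\mathcal R(\tau_*)$ and mark its signals with primes. Unprimed signals belong to $W^{(0)}$.

Since $\phi\le1/L$, a small enough constant in $\tau_*$ makes Theorem 5.1(iv) applicable and gives
$$\|x'_{L-1,i}-x_{L-1,i}\|_2\le b^{3/2},\qquad\|h'_{L,i}-h_{L,i}\|_2\le b^{3/2}.$$
An entry of $s_i$ changes only if its preactivation has absolute value at most $b/\sqrt m$, or moves by more than that. Therefore
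$$\|s'_i-s_i\|_2^2\le3bm+\frac{b^3}{b^2/m}=4bm.$$
For small $c_1$, we have $2\|T_{\rm f}\|_2b^{3/2}\le1/10$ and $2\|T_{\rm b}\|_2b^{1/2}\le1/10$. So the vectors
$$\alpha_i=\frac{T_{\rm f}\,x'_{L-1,i}}{\|x_{L-2,i}\|_2},\qquad\beta_i=\frac{T_{\rm b}\,s'_i}{\sqrt m}$$
are both within $1/5$ of $\psi_i$.

Let $P_\pm$ be the orthogonal projection onto $\mathrm{span}\{\psi_i:y_i=\pm1\}$, and put $Q=P_+-P_-$. By Theorem 5.2(i), $\|Q\|_2\le1$ and $Q\psi_i=y_i\psi_i$. Define
$$U_0=T_{\rm f}^\top Q\,T_{\rm b}\,\mathrm{Diag}(v).$$
This matrix does not depend on $W$. By (3.2),
$$y_i\langle\nabla_{W_L}f_W(x_i),U_0\rangle=\sqrt m\,\|x_{L-2,i}\|_2\;y_i\,\alpha_i^\top Q\beta_i\ge\frac{\sqrt m}2\Big(1-\frac25-\frac1{25}\Big)\ge\frac{\sqrt m}4.$$
Finally, $\|U_0\|_2\le Ck$ and $U_0$ has rank at most $n$, so $\|U_0\|_F\le Ck\sqrt n$. Take $U=U_0/\|U_0\|_F$. ∎

### 5.2 Proof of Theorem 4.3

Take the inputs $\big(a,a',\sqrt{3/4-\phi^2/2},\,1/2\big)$ with $a,a'\in\{\pm\phi/2\}$, labeled by $\mathrm{sign}(aa')$. They satisfy $\sum_iy_ix_i=0$. We modify the layers in order, so that the four inputs share one activation pattern. All estimates hold with probability $1-o(1)$ as $m\to\infty$.

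**Modifying one layer.** Let $z_i$ be the outputs of the already modified layer $l-1$, and let $\bar z$ be their mean. They are independent of $W_l^{(0)}$. Assume inductively that
$$\sum_iy_iz_i=0,\qquad\|\bar z\|_2\in[1/2,2],\qquad\|z_i-\bar z\|_2\le\phi.\tag{5.1}$$
For a column $w$ of $W_l^{(0)}$, put $r=\max_i|w^\top(z_i-\bar z)|+\phi/\sqrt m$. Call $w$ *close* if $|w^\top\bar z|<r$. Replace each close column by $w-4r\bar z/\|\bar z\|_2^2$.

A close column now has all four preactivations below $2r-4r(1-2\phi)\le-r$. For any other column, all four have the sign of $w^\top\bar z$. In both cases their absolute values are at least $\phi/\sqrt m$. The new outputs are $DW_l^{(0)\top}z_i$, where $D$ is diagonal with entries $\mathbb 1\{w^\top\bar z\ge r\}$. In particular, the linear relation in (5.1) persists.

**Cost.** Let $\xi$ be the component of $\sqrt{m/2}\,w$ along $\bar z$. Let $\rho$ be the length of its projection onto the orthogonal complement of $\bar z$ in $\mathrm{span}\{z_i\}$. This complement has dimension at most two, and $\rho$ is independent of $\xi$.

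We have $r\le\phi\sqrt{2/m}\,(|\xi|+\rho+1)$, so a close column has $|\xi|\le4\phi(\rho+1)$. Hence
$$\mathbb P(\text{close})\le C\phi,\qquad\mathbb E\big[r^2\mathbb 1\{\text{close}\}\big]\le C\phi^3/m,\qquad\mathbb E\,r^4\le C/m^2.$$
Chebyshev's inequality gives $\sum_{\text{close}}r^2\le C\phi^3$. Thus the layer moves by at most $C\phi^{3/2}$ in Frobenius norm.

The new mean is within $C\phi^{3/2}$ of $\sigma(W_l^{(0)\top}\bar z)$, whose norm is $\|\bar z\|_2+o(1)$. The entries of $D$ are at most $\mathbb 1\{w^\top\bar z>0\}$, so each deviation from the mean grows in norm by a factor of at most $1+o(1)$. The deviations start at $\phi/\sqrt2$, and $L\phi^{3/2}$ is small. So (5.1) holds in every layer.

**Setting the outputs to zero.** In the last layer, let $P$ project onto $\mathrm{span}\{z_i\}$. The outputs equal $\zeta^\top z_i$, where $\zeta=\sum_jv_jD_{jj}Pw_j$. Given the lower layers, the vectors $D_{jj}Pw_j$ are i.i.d. Since $\sum_jv_j=0$, we get $\mathbb E\|\zeta\|_2^2\le6$.

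There are $N\ge m/4$ active columns. Subtract $v_j\zeta/N$ from each of them. This moves the layer by $o(1)$ and each preactivation by $o(m^{-1/2})$. No activation changes, and all four outputs become zero.

No preactivation vanishes at the resulting point $W$. So the common pattern persists for all nearby $W'$, which gives $\sum_iy_if_{W'}(x_i)=0$. By Jensen's inequality, $L_S(W')\ge\ell(0)=L_S(W)$. ∎

### 5.3 Proof of Theorem 4.4

We use a checkerboard, on which a typical neuron receives very little gradient.

**The data.** Let $q$ be even, $D\ge2$, $n=q^D$ and $s=q\sqrt D$. Let $u$ range over the unit-spaced grid $\{-(q-1)/2,\dots,(q-1)/2\}^D$, and put
$$x(u)=\frac{(u,s)}{\|(u,s)\|_2},\qquad y(u)=\prod_{r=1}^D(-1)^{u_r+(q-1)/2}.$$
Since $\|u\|_2\le s/2$, distinct inputs have positive inner product and distance at least $c/s$. So Assumption 3.1 holds with $\phi=c/(q\sqrt D)$.

Let $a(u)$ be probability weights proportional to $\|(u,s)\|_2$. For $\xi\sim N(0,I_{D+1})$, define
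$$Y(\xi)=\Big\|\sum_ua(u)y(u)x(u)\,\mathbb 1\{\xi^\top x(u)>0\}\Big\|_2.$$

**The mean of $Y$.** Each coordinate of the sum has absolute value at most $|N|/n$, for a variable of the form
$$N=\sum_u\Big(\prod_{r=1}^Dg_r(u_r)\Big)\mathbb 1\{Z_u>0\},\qquad Z_u=\xi^\top(u,s).$$
Here $|g_r|\le1$, and all but at most one of the $g_r$ are the alternating sign. In particular, the coefficients in $N$ sum to zero.

We use the estimate
$$\Big|\mathbb 1\{z>0\}-\frac12-\frac1\pi\int_0^{n^2}\frac{\sin tz}t\,dt\Big|\le C\min\Big\{1,\frac1{n^2|z|}\Big\}.$$
Each $Z_u$ is Gaussian with variance at least one, so the $n$ errors have total expectation at most $C$. With $\hat g(\theta)=\sum_pg(p)e^{ip\theta}$, independence of the coordinates of $\xi$ gives
$$\mathbb E|N|\le C+\int_0^{n^2}\prod_{r=1}^D\mathbb E|\hat g_r(t\xi_r)|\,\frac{dt}t.$$
Every factor is at most $q$. For the alternating sign,
$$|\hat g(\theta)|\le\min\big\{q,\ q^2|\theta|,\ 1/|\cos(\theta/2)|\big\}.$$
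The Gaussian density decreases away from zero. Hence, for every $t>0$, the density of $t\xi_r$ modulo $2\pi$ is at most $2/\pi$ on $[\pi/2,3\pi/2]$. Off this arc, $|\hat g|\le\sqrt2$. So each alternating factor has expectation at most $C\log q$.

For $t\le1$, we instead bound one alternating factor by $q^2t$. This gives
$$\mathbb EY\le\frac{CDq^3(C\log q)^D\log n}{n}.$$
Choose $q$ large in terms of $\epsilon$. Then $\mathbb EY\le M:=n^{-1+\epsilon/4}$ for all large $D$.

**Removing the exceptional neurons.** Let $\rho=\tau^2n^{-\epsilon/2}$. Replace each column with $Y(w_j)>M/\rho$ by an arbitrarily small negative multiple of $e_{D+1}$. Such a column is inactive on all the data.

A column is replaced with probability at most $\rho$. Since $D\le\log_2n$, truncating $\|\xi\|_2^2$ at $C\log n$ gives
$$\mathbb E\sum_{j\text{ replaced}}\|w_j\|_2^2\le C\rho\log n+n^{-2}=o(\tau^2).$$
At the new weights,
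$$\Gamma(W)^2\le\frac1m\sum_{j\text{ kept}}Y(w_j)^2.$$
The right side has expectation at most $M^2/\rho=n^{-2+\epsilon}/\tau^2$. Two applications of Markov's inequality finish the proof for large $D$. ∎

### 5.4 Proof of Theorem 4.6

Fix an initialization satisfying Theorems 4.1 and 5.1, and put $L_0=L_S(W^{(0)})$. Theorem 5.1(i) gives $L_0\le Cn/\delta$, and also $L_0\le C\sqrt\Lambda$ for the logistic loss. For both losses, therefore,
$$\mathcal E(W)\ge c\chi L_S(W)\qquad\text{whenever }\mathcal E(W)\ge\epsilon\text{ and }L_S(W)\le20L_0.\tag{5.2}$$
Regard $U$ as a direction that changes only $W_L$. On $\mathcal R(\tau_*)$,
$$\langle-\nabla L_S(W),U\rangle\ge\gamma\sqrt m\,\mathcal E(W).\tag{5.3}$$
For a large constant $C_1$, define
$$R=\frac{C_1\Lambda}{\chi\gamma\sqrt m},\qquad T=\frac{3R}{\epsilon\gamma\sqrt m},\qquad K=\lceil T/\eta\rceil.$$
The width condition gives $R\le\tau_*/4$.

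**Regime (a).** Stop the run when $\mathcal E\le\epsilon$, when $\|W^{(t)}-W^{(0)}\|_F>\tau_*/2$, or at step $K$. Gradients are bounded on $\mathcal R(\tau_*)$. By Doob's inequality, with probability tending to one as $\eta\to0$, all partial sums of $\eta\big(G^{(t)}-\nabla L_S(W^{(t)})\big)$ up to the stopping time have norm at most $\eta^{1/4}$. We claim that, for small $\eta$, every such run stops with $\mathcal E\le\epsilon$.

Otherwise, take failing runs with $\eta\to0$ and index them by the time $s=t\eta$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a Lipschitz path $W(s)$ on which $\mathcal E\ge\epsilon$. This path either lasts for time $T$ or reaches distance $\tau_*/2$ from $W^{(0)}$.

Let $\mathcal G(W)$ be the convex hull of the backpropagation gradients of $L_S$, where each vanishing preactivation may be assigned derivative $0$ or $1$. This map is upper semicontinuous with compact convex values. The convergence theorem for differential inclusions (Aubin and Cellina, 1984, Section 1.4) therefore gives $-\dot W\in\mathcal G(W)$ almost everywhere.

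Each preactivation is Lipschitz in $s$, so its derivative vanishes almost everywhere on its zero set. At almost every time, the chain rule thus holds for every element of $\mathcal G(W)$, as in Bolte and Pauwels (2021). Together with the limit of (5.3), this yields
$$\frac d{ds}L_S=-\|\dot W\|_F^2,\qquad\|\dot W\|_F\ge\gamma\sqrt m\,\mathcal E.$$
By (5.2), $-\frac d{ds}\log L_S\ge c\chi\gamma\sqrt m\,\|\dot W\|_F$. Since $L_S\ge\mathcal E\ge\epsilon$, the path has length at most $R$.

However, a path that lasts for time $T$ has length at least $3R$, and a path that exits has length at least $2R$. This contradiction proves the claim. Dominated convergence over the initialization then gives $\eta_0$.

**Regime (b).** Let $P$ denote quantities bounded by $(md/(\epsilon\delta))^C$, and put $L_\omega(W)=\mathbb E\,L_S(W+\omega\Xi)$. By Theorem 5.1(iv), each $f_W(x_i)$ is Lipschitz on $\mathcal R(\tau_*)$ with constant $CL^{5/2}\sqrt m\le m$. So $\log L_S$ and $\log\mathcal E$ are $m$-Lipschitz there. A move of length at most $1/m$ changes $L_S$ and $\mathcal E$ by a factor of at most $e$. Also $3/m\le\tau_*/2$, so every point used below lies in $\mathcal R(\tau_*)$.

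Stop as in (a), and also when $L_\omega(W^{(t)})>2L_\omega(W^{(0)})$. Call the stopping time $N$; we may assume $N\ge1$. For $t<N$ we have $\|G^{(t)}\|_F\le P$, so each step has length at most $1/m$.

Backpropagation gives the true gradient almost everywhere. So the conditional mean of $G^{(t)}$ is $D_t=\nabla L_\omega(W^{(t)})$. Since $U$ is the same at every point, we may average (5.3). Using (5.2) as well,
$$\|D_t\|_F\ge\frac{\gamma\sqrt m\,\epsilon}e,\qquad\|D_t\|_F\ge c\chi\gamma\sqrt m\,L_\omega(W^{(t)}).\tag{5.4}$$

Uniform distributions on two balls of radius $\omega$, with centers at distance $r$, differ in total variation by at most $r/\omega$ times the dimension. Hence $\nabla L_\omega$ is $(P/\omega)$-Lipschitz along each step. Using $\log(1+z)\le z$,
$$\log\frac{L_\omega(W^{(t+1)})}{L_\omega(W^{(t)})}\le-\frac{\eta\|D_t\|_F^2}{L_\omega(W^{(t)})}-\frac{\eta\langle D_t,G^{(t)}-D_t\rangle}{L_\omega(W^{(t)})}+\frac{P\eta^2}\omega.\tag{5.5}$$

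The middle terms, summed over $t<N$, form a stopped martingale with second moment at most $PK\eta^2\le P\eta$. The same is true of $\sum_{t<N}\eta(G^{(t)}-D_t)$. By Chebyshev's inequality and the bound on $\eta$, the following holds with probability at least $1-\delta/2$. The last two terms of (5.5) sum to at most $1/2$, and the second martingale has norm at most $\tau_*/8$.

Now sum (5.5). We obtain $L_\omega(W^{(N)})<2L_\omega(W^{(0)})$. Since $L_\omega(W^{(N)})\ge\epsilon/e^2$, (5.4) also gives $\sum_{t<N}\eta\|D_t\|_F\le R$. It follows that
$$\|W^{(N)}-W^{(0)}\|_F\le R+\frac{\tau_*}8<\frac{\tau_*}2,\qquad N\eta\le\frac{eR}{\epsilon\gamma\sqrt m}<T.$$
The only remaining reason to stop is $\mathcal E(W^{(N)})\le\epsilon$. ∎

## 6 Conclusions and Future Work

For ReLU networks with at least two hidden layers, the benign region around the initialization has worst-case radius $\tilde\Theta(\phi^{3/2})$ at fixed depth. The sample size enters only through a logarithm. With one hidden layer, the region in which the tangent margin keeps its optimal order shrinks polynomially.

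We have not shown that nearly linear width gives zero training error on the logistic loss. The obstacle is that a few badly misclassified examples can carry much of the loss but little of $\mathcal E$. We also leave open whether an inverse polynomial step size suffices without smoothing, and whether the radius must depend on $n$ at all.

## Appendix A. Proof of Theorem 5.1

In this appendix $W=W^{(0)}$. Since $L\le1/\phi$, condition (4.1) covers every width requirement below.

**Items (i) and (ii).** Let $\zeta=C\sqrt{\log(nL/\delta)/m}$. Condition on the earlier layers and apply Bernstein's inequality. For all normalized training features $z,z'$ entering layer $l$, including $z=z'$,
$$\big|\langle\sigma(W_l^\top z),\sigma(W_l^\top z')\rangle-\kappa(\langle z,z'\rangle)\big|\le\zeta.$$
As $L\zeta$ is small, the norms stay in $[1/2,2]$. The bound on $\|W_l\|_2$ is the standard bound for Gaussian matrices. Given $x_{L-1,i}$, the output is $C$-sub-Gaussian, and it is centered because $\sum_jv_j=0$. This proves (i).

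Fix two examples with different labels, and let $1-e_l$ be the cosine of their features in layer $l$. The function $\kappa$ is increasing, and
$$\kappa'(1-e)=1-\frac{\arccos(1-e)}\pi\ge1-\sqrt{e/2}.$$
Hence $1-\kappa(1-e)\ge e-e^{3/2}/2$. Put $\bar e_l=\frac{\phi^2}2\big(1-\frac l{2L}\big)$, so that $e_0\ge\bar e_0$. If $e_l\ge\bar e_l$, then
$$e_{l+1}\ge\bar e_l-\frac{\phi^3}{4\sqrt2}-C\zeta\ge\bar e_{l+1},$$
because $\phi\le1/L$ and $\zeta\le c\phi^2/L$. Thus $e_l\ge\phi^2/4$ for all $l$. The cosines are nonnegative for $l\ge1$, and Assumption 3.1 covers $l=0$. This proves (ii).

**Item (iii).** Given the previous layer, the entries of $h_{l,i}$ are independent. Each lies in $[-b/\sqrt m,b/\sqrt m]$ with probability at most $2b/\sqrt\pi$. Apply the Chernoff bound.

**Item (iv).** We follow the decomposition into dense and sparse terms of Allen-Zhu et al. (2019). Fix an example and omit its index. Let $\Sigma_l=\mathrm{Diag}(\mathbb 1\{h_l>0\})$. For $1\le r<l\le L$, define
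$$M_{l,r}=\Sigma_{l-1}W_{l-1}^\top\cdots\Sigma_{r+1}W_{r+1}^\top,\qquad J_{l,r}=W_l^\top M_{l,r},$$
with $M_{r+1,r}=I$. Let $s=\lfloor c_2mL^{-7/3}\rfloor$ for a small constant $c_2$. Write $\|y\|_{(s)}$ for the largest Euclidean norm of $s$ coordinates of $y$. We first show that, for all $s$-sparse $y$,
$$\|J_{l,r}\|_2\le C\sqrt L,\qquad\|J_{l,r}y\|_2\le C\|y\|_2,\qquad\|J_{l,r}y\|_{(s)}\le\frac{\|y\|_2}{2L}.\tag{A.1}$$

Fix a unit vector $y$. Negating a column flips its activation and preserves its squared inner products. So, given the earlier layers, each factor of $M_{l,r}$ multiplies the squared norm by zero or by a variable distributed as $X=\frac2m\sum_j\beta_j\xi_j^2$. Here the $\beta_j$ are fair bits, the $\xi_j$ are standard Gaussians, and all are independent.

We have $X\le e^{X-1}$, and $\mathbb Ee^{\lambda(X-1)}\le e^{C\lambda^2/m}$ for $0\le\lambda\le cm$. Taking $\lambda=cm/L$ gives
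$$\mathbb P(\|M_{l,r}y\|_2>2)\le e^{-cm/L}.$$

A $1/2$-net now shows that $M_{l,r}$ has norm at most $4$ on a fixed coordinate subspace of dimension at most $c'm/L$, except with probability $e^{-cm/L}$. Partitioning the coordinates into $O(L)$ such blocks gives the first bound in (A.1). For small $c_2$, the quantity $s\log(em/s)$ is at most a small multiple of $m/L^2$. So a union bound over supports of size $s$ gives the second.

Finally, $W_l$ is independent of $M_{l,r}$. The Gaussian matrix bound and a union bound show that every $s\times s$ submatrix of $J_{l,r}$ has norm at most $C\sqrt{s\log(em/s)/m}\le1/(2L)$, except with probability $e^{-s}$. This gives the third bound. We take a union bound over $l$, $r$ and the examples. We also apply (iii) with $b=s/(12m)$.

Let $\tau=cL^{-5}$. For $W',W''\in\mathcal R(\tau)$, put
$$\Delta=\max_r\|W'_r-W''_r\|_2,\qquad d_l=h'_l-h''_l,\qquad R=C_2L^{3/2}\Delta,$$
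where $C_2$ is a large constant. We prove the following by induction on $l$, for all such pairs at once:

- $\|d_l\|_{(s)}\le2R$ and $\|d_l\|_2\le CLR$;
- $\|x'_l\|_2\le3$, and at most $s/2$ activations in layer $l$ differ between $W'$ and $W$.

For $r<l$, write $x'_r-x''_r=\Sigma_rd_r+e_r$. Entrywise, $|e_r|\le|d_r|$. The vector $e_r$ vanishes wherever both networks keep the initial activation. So it is $s$-sparse, and $\|e_r\|_2\le2R$.

For $r\le l$, define
$$p_r=(W'_r-W''_r)^\top x''_{r-1}+(W'_r-W_r)^\top(x'_{r-1}-x''_{r-1}).$$
Then $\|p_r\|_2\le3\Delta+C\tau LR\le4\Delta$, and
$$d_l=p_l+\sum_{r<l}J_{l,r}(\Sigma_rp_r+e_r).$$
By (A.1), the terms containing a $p_r$ have total norm at most $R$. The terms containing an $e_r$ contribute at most $R$ to $\|d_l\|_{(s)}$ and at most $CLR$ to $\|d_l\|_2$. This proves the first claim.

Now take $W''=W$. Then $\|x'_l\|_2\le2+CLR\le3$. For small $c$, we also have $2R<(s/m)^{3/2}/24$. So fewer than $s/4$ entries of $d_l$ exceed $b/\sqrt m$ in absolute value. By (iii), at most $s/4$ other entries can change activation. This proves the second claim. ∎

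## Appendix B. Proof of Theorem 5.2

We use the Schur product theorem in the following form. If $A\succeq A'\succeq0$ and $g$ is a power series with nonnegative coefficients that converges at their entries, then $g[A]\succeq g[A']\succeq0$. We also need three lemmas.

**Lemma B.1.** Let the vectors $u_1,\dots,u_n$ have Gram matrix $A$, and let $\psi_1,\dots,\psi_n$ have Gram matrix $\Psi$. Suppose that $A\succeq\lambda(\Psi-\varepsilon^2I)$ with $\lambda>0$. Then some linear map $T$ satisfies $\|T\|_2\le\lambda^{-1/2}$ and $\|Tu_i-\psi_i\|_2\le\varepsilon$ for all $i$.

*Proof.* The vectors $(\lambda^{-1/2}u_i,\varepsilon e_i)$ have Gram matrix $\lambda^{-1}A+\varepsilon^2I\succeq\Psi$. Sending them to the $\psi_i$ therefore defines a contraction on their span. Extend it by zero on the orthogonal complement, and write it in blocks as $(T',T'')$. The map $T=\lambda^{-1/2}T'$ satisfies $\psi_i-Tu_i=\varepsilon T''e_i$. ∎

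**Lemma B.2.** Let $Y_1,\dots,Y_m\in\mathbb R^n$ be i.i.d. with $\|Y_j\|_2^2\le R$, and let $H=\mathbb EY_1Y_1^\top$. For $\theta\in(0,1)$ and $\nu>0$,
$$\frac1m\sum_jY_jY_j^\top\succeq(1-\theta)H-\nu I$$
with probability at least $1-n\exp\big(-\theta^2m\nu/(2R+2\nu)\big)$.

*Proof.* Let $X_1,\dots,X_m$ be independent positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $R'$. The matrix Chernoff bound (Tropp, 2012) states that $\sum_jX_j\succeq(1-\theta)mI$, except with probability $ne^{-\theta^2m/(2R')}$. Apply it to
$$X_j=(H+\nu I)^{-1/2}(Y_jY_j^\top+\nu I)(H+\nu I)^{-1/2},$$
with $R'=(R+\nu)/\nu$. ∎

Define
$$p(t)=\frac1k\sum_{j=k+1}^{2k}t^{2j}.$$
Let $q(t)=\sum_{J\le8k}q_Jt^J$ be the Taylor polynomial of $\arcsin(t)/(2\pi)$ up to degree $8k$. Then $q_J\asymp J^{-3/2}$ for odd $J$, and $q_J=0$ for even $J$. The next lemma shows that the forward kernel and the backward kernel both dominate the same polynomial $p$.

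**Lemma B.3.** For all $k$ above an absolute constant, the series $\kappa-ck^{-3/2}p$ and $q\circ\kappa-ck^{-1/2}p$ have nonnegative coefficients.

*Proof.* We have $\kappa(0)=1/\pi$ and $\kappa'(t)=1/2+\arcsin(t)/\pi$. So the coefficients of $\kappa$ are nonnegative, and the coefficient of $t^{2j}$ is at least $cj^{-5/2}$ for $j\ge1$. This proves the first claim.

Since $\kappa(1)=\kappa'(1)=1$, the function $\kappa$ is the generating function of a distribution on $\{0,1,\dots\}$ with mean one. Let $Z_J$ be a sum of $J$ independent draws from it. The coefficient of $t^r$ in $q\circ\kappa$ is
$$\sum_{J\le8k}q_J\,\mathbb P(Z_J=r)\ge ck^{-3/2}\sum_{J\le8k,\ J\text{ odd}}\mathbb P(Z_J=r).$$

Consider a walk on the nonnegative integers whose increments are i.i.d., nonnegative and aperiodic, with mean $\mu$. The renewal theorem (Feller, 1968, Chapter XIII) states that its expected number of visits to $r$ tends to $1/\mu$ as $r\to\infty$. Applied to $Z_1,Z_3,\dots$, it gives $\sum_{J\text{ odd}}\mathbb P(Z_J=r)\to1/2$.

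For $r\le4k$, Markov's inequality and $\kappa(1/2)<0.61$ give
$$\sum_{J>8k}\mathbb P(Z_J=r)\le2^{4k}\sum_{J>8k}\kappa(1/2)^J\le C3^{-k}.$$
So for large $k$, every coefficient with $2k<r\le4k$ is at least $ck^{-3/2}$. This proves the second claim. ∎

**Proof of Theorem 5.2.** Condition on the first $L-2$ layers, and assume that they satisfy Theorem 5.1(i) and (ii). Let $z_i=x_{L-2,i}/\|x_{L-2,i}\|_2$, and let $Z$ be the Gram matrix of these vectors. Set
$$\varepsilon=\frac1{20},\qquad\theta=\frac{c_0}k,\qquad\nu=c_0k^{-3/2},$$
where $c_0$ is a small absolute constant.

*The target vectors.* Define $\Psi_{ij}=p(Z_{ij})\,\mathbb 1\{y_i=y_j\}$. This matrix has unit diagonal. It is positive semidefinite, since its two blocks are principal submatrices of $p[Z]$. Let $\psi_i\in\mathbb R^n$ have Gram matrix $\Psi$. Then (i) holds.

For different labels, $p(Z_{ij})\le(1-\phi^2/4)^{2k}\le n^{-C_0/2}$. For large $C_0$, this gives
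$$p[Z]\succeq\Psi-\tfrac12\varepsilon^2I.\tag{B.1}$$

*The forward decoder.* Put $u_i=\sigma(W_{L-1}^\top z_i)=x_{L-1,i}/\|x_{L-2,i}\|_2$. The Gram matrix $A$ of the $u_i$ is an average of $m$ independent copies of $YY^\top$, where $Y=(\sqrt2\,\sigma(w^\top z_i))_{i\le n}$ and $w\sim N(0,I)$. Its mean is $\kappa[Z]$.

Replace $Y$ by zero whenever $\max_i|w^\top z_i|^2>C\log(n/\nu)$. This only decreases $A$ in the semidefinite order. By the Cauchy–Schwarz inequality and the Gaussian tail bound, it decreases the mean by at most $\nu I$. Now apply Lemma B.2 with $R=Cn\log(n/\nu)$, and apply Bernstein's inequality to the diagonal. This yields
$$A+2\nu I\succeq(1-\theta)\kappa[Z],\qquad|A_{ii}-1|\le\theta.\tag{B.2}$$
The width required is $Cnk^{7/2}\log(nk)\log(n/\delta)$, which (4.1) provides.

For small $c_0$, Lemma B.3 and (B.1) now give $A\succeq ck^{-3/2}(\Psi-\varepsilon^2I)$. Lemma B.1 produces $T_{\rm f}$.

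*The backward decoder.* We pass through the features $\Phi(u)=\bigoplus_{J\le8k}\sqrt{q_J}\,u^{\otimes J}$. The vectors $\Phi(u_i)$ have Gram matrix $q[A]$.

For small $c_0$, we have $8k(\theta+2\nu)\le1/2$. Then $q[A+2\nu I]-q[A]$ is diagonal, with entries at most $4\nu\sum_JJq_J\le C\nu\sqrt k$. Also $(1-\theta)^J\ge1/2$ for $J\le8k$. By (B.2), the Schur product theorem, Lemma B.3 and (B.1),
$$q[A]\succeq\tfrac12(q\circ\kappa)[Z]-C\nu\sqrt k\,I\succeq ck^{-1/2}(\Psi-\varepsilon^2I).$$
Lemma B.1 gives a map $T_1$ with $\|T_1\|_2\le Ck^{1/4}$ and $\|T_1\Phi(u_i)-\psi_i\|_2\le\varepsilon$.

Let $\bar u_i=u_i/\|u_i\|_2$, with Gram matrix $\bar A$. By (B.2),
$$\|\Phi(\bar u_i)-\Phi(u_i)\|_2^2=\sum_Jq_J\big(\|u_i\|_2^J-1\big)^2\le C\theta^2k^{3/2}.$$

Now condition on $W_{L-1}$ as well. The Gram matrix of the vectors $s_i/\sqrt m$ has mean
$$\frac14\mathbf 1\mathbf 1^\top+\frac1{2\pi}\arcsin[\bar A]\succeq q[\bar A].$$
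Apply Lemma B.2 with $R=n$, relative error $1/2$ and regularization $\nu/2$. It shows that this Gram matrix dominates $\frac12(q[\bar A]-\nu I)$. Lemma B.1 gives a map $T_2$ with $\|T_2\|_2\le\sqrt2$ and $\|T_2s_i/\sqrt m-\Phi(\bar u_i)\|_2\le\sqrt\nu$.

Set $T_{\rm b}=T_1T_2$. Then $\|T_{\rm b}\|_2\le Ck^{1/4}$. For small $c_0$,
$$\Big\|\frac{T_{\rm b}s_i}{\sqrt m}-\psi_i\Big\|_2\le\varepsilon+Ck^{1/4}\big(\theta k^{3/4}+\sqrt\nu\big)\le\frac1{10}.\qquad∎$$

## References

- Allen-Zhu, Z., Li, Y. and Song, Z. (2019). A convergence theory for deep learning via over-parameterization. *ICML*.
- Aubin, J.-P. and Cellina, A. (1984). *Differential Inclusions*. Springer.
- Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A. and Zandieh, A. (2017). Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *ICML*.
- Bolte, J. and Pauwels, E. (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*.
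- Bombari, S., Amani, M. H. and Mondelli, M. (2022). Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*.
- Chen, L. and Xu, S. (2021). Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*.
- Chen, Z., Cao, Y., Zou, D. and Gu, Q. (2021). How much over-parameterization is sufficient to learn deep ReLU networks? *ICLR*.
- Cho, Y. and Saul, L. (2009). Kernel methods for deep learning. *NeurIPS*.
- Duchi, J., Bartlett, P. and Wainwright, M. (2012). Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*.
- Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley.
- Ji, Z. and Telgarsky, M. (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*.
- Li, Y., Lei, Y., Guo, Z.-C. and Ying, Y. (2025). Optimal rates for generalization of gradient descent for deep ReLU classification. arXiv:2510.02779.
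- Munteanu, A., Omlor, S., Song, Z. and Woodruff, D. (2022). Bounding the width of neural networks via coupled initialization: a worst case analysis. *ICML*.
- Nguyen, Q. (2021). On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*.
- Nguyen, Q. and Mondelli, M. (2020). Global convergence of deep networks with one wide layer followed by pyramidal topology. *NeurIPS*.
- Oymak, S. and Soltanolkotabi, M. (2020). Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*.
- Telgarsky, M. (2022). Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Yun, C., Sra, S. and Jadbabaie, A. (2019). Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*.
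- Zou, D., Cao, Y., Zhou, D. and Gu, Q. (2018). Stochastic gradient descent optimizes over-parameterized deep ReLU networks. arXiv:1811.08888.
- Zou, D. and Gu, Q. (2019). An improved analysis of training over-parameterized deep neural networks. *NeurIPS*.
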